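# EXACT PENALIZATION BEYOND MINIMIZERS: SHARP THRESHOLDS FOR BARRIERS AND SUBLEVEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a $K$-Lipschitz objective, the Ky Fan penalties for sparsity and rank preserve all local minimizers once the penalty parameter $\lambda$ exceeds $K$. We ask when they also preserve the barriers between minimizers and, more generally, the topology of sublevel sets up to dimension $q$. For the distance penalty of an arbitrary closed set, we find the exact threshold on $\lambda$ for every $q$. We then determine the thresholds for the Ky Fan penalties. For $k$-sparse vectors and groups, with or without nonnegativity, the threshold is $K\sqrt{\min\{q,k\}+1}$. In particular, a penalty can be exact and still lower a barrier precisely when $K<\lambda<\sqrt2K$, and we give a sharp bound on the reduction. Rank constraints behave differently: their threshold grows like $q^{1/4}$, and no penalty that is exact for all $K$-Lipschitz objectives lowers any of their barriers.

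***Index Terms***— sparsity-constrained optimization, exact penalization, error bound, mountain pass, distance function

## 1. INTRODUCTION

Sparsity and rank constraints are often handled by moving them into the objective. The classical justification is the error bound principle [2, 3], which guarantees that the global minimizers do not change. Zhao, Liu, So, and Ma [1] apply this principle to five sparsity structures and show that the local minimizers do not change either.

Their result implies that the penalized problem inherits every poor local minimizer of the constrained one. It is then natural to ask whether anything in the landscape has improved. One possible gain is that a path may now leave the feasible set, and so may travel between two minimizers at a lower height. Such heights govern, for example, the convergence of simulated annealing [7]. Results about solution sets do not determine them.

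In this work, we extend exact penalization from points to $q$-dimensional families of points, where $q=1$ corresponds to paths. We characterize the admissible penalty parameters by one geometric constant of the feasible set, with no regularity assumption on that set. We evaluate the constant for all five structures in [1] and show that it also gives the sharp threshold for the penalties used there. Sparse linear regression serves as an application.

## 2. BACKGROUND

Throughout, $\mathcal C\subseteq\mathbb R^N$ is closed and convex with nonempty interior, and $\mathcal A\subsetneq\mathcal C$ is nonempty and closed. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $d(x)=\operatorname{dist}(x,\mathcal A)$. An *error bound function* is a function $\psi$, taken here to be continuous, with $\psi\ge d$ on $\mathcal C$ and $\psi=0$ on $\mathcal A$. For $\lambda>0$, we compare

$$\min_{x\in\mathcal A}f(x)\qquad\text{and}\qquad\min_{x\in\mathcal C}F_\lambda(x):=f(x)+\lambda\psi(x).\tag{1}$$

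If $f$ is $K$-Lipschitz on $\mathcal C$ and $\lambda>K>0$, these problems have the same global minimizers [2, Proposition 2.4.3], [3, Proposition 9.1.1].

The structures in [1] admit a common description. Let $\sigma_1(x)\ge\dots\ge\sigma_n(x)$ be the *magnitudes* of $x$: its absolute entries (vector sparsity), its row norms (group sparsity), or its singular values (low rank). For $1\le k<n$, set

$$\mathcal A=\{x\in\mathcal C\mid\sigma_{k+1}(x)=0\},\qquad h(x)=\sum_{i>k}\sigma_i(x).\tag{2}$$

Here $\mathcal C$ is the whole space or, for vector and group sparsity, the nonnegative orthant. In each of these five cases $h$ is an error bound function. With $\psi=h$ and $\lambda>K$, the problems in (1) have the same local minimizers [1, Proposition 2].

For $a,b\in\mathcal A$, the constrained and penalized *barrier levels* are

$$\beta_{\mathcal A}(a,b)=\inf_{\gamma\text{ in }\mathcal A}\max_z f(\gamma(z)),\qquad \beta_\lambda(a,b)=\inf_{\gamma\text{ in }\mathcal C}\max_zF_\lambda(\gamma(z)),$$

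where $\gamma$ ranges over continuous paths from $a$ to $b$. Clearly $\beta_\lambda\le\beta_{\mathcal A}$.

## 3. MAIN RESULTS

We begin with an arbitrary feasible set.

### 3.1. Exact Penalization of Order $q$

**Definition 1.** A *$q$-family* is a continuous map $\gamma:P\to\mathcal C$, where $P$ is homeomorphic to a finite simplicial complex of dimension at most $q$. A *rounding* of $\gamma$ is a homotopy $H_s:P\to\mathcal C$, $s\in[0,1]$, such that

$$H_0=\gamma,\qquad H_1(P)\subseteq\mathcal A,\qquad H_s(z)=\gamma(z)\ \text{ whenever }\gamma(z)\in\mathcal A.$$

We call $F_\lambda$ **$q$-exact** if, for every $t$, every $q$-family in $\{F_\lambda<t\}$ has a rounding that stays in $\{F_\lambda<t\}$.

Taking $P$ to be an interval shows that 1-exactness implies $\beta_\lambda=\beta_{\mathcal A}$. Taking balls shows that $q$-exactness makes every inclusion

$$\{x\in\mathcal A\mid f(x)<t\}\hookrightarrow\{x\in\mathcal C\mid F_\lambda(x)<t\}\tag{3}$$

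$q$-connected, that is, bijective on $\pi_j$ for $j<q$ and surjective on $\pi_q$.

Let $Q(x)$ be the convex hull of the nearest points to $x$ in $\mathcal A$, and define

$$\kappa_q=\sup\left\{\frac{d(x)}{\operatorname{dist}(x,Q(x))}\ \middle|\ x\in\operatorname{int}\mathcal C\setminus\mathcal A,\ \dim Q(x)\le q\right\}.\tag{4}$$

A zero denominator gives $+\infty$. Almost every point has a unique nearest point, so $1=\kappa_0\le\kappa_1\le\cdots$.

**Proposition 1.** *For $K,\lambda>0$ and an integer $q\ge0$, the following are equivalent.*

*(a) $f+\lambda d$ is $q$-exact for every $K$-Lipschitz $f$ on $\mathcal C$.*

*(b) $f+\lambda d$ is $q$-exact for every convex, coercive, $K$-Lipschitz $f$ on $\mathbb R^N$.*

*(c) $\lambda\ge\kappa_qK$.*

The proof occupies Appendices 6.1–6.3. The classical constant $K$ is thus the first term of a sequence of sharp thresholds. The second term controls the barriers of every error bound function.

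**Proposition 2.** *Suppose that $\kappa_1<\infty$. Let $\psi$ be any error bound function, let $f$ be $K$-Lipschitz on $\mathcal C$, and let $a,b\in\mathcal A$.*

*(a) If $\lambda\ge\kappa_1K$, then $\beta_\lambda(a,b)=\beta_{\mathcal A}(a,b)$.*

*(b) If $K\le\lambda<\kappa_1K$ and $f^\star=\inf_{\mathcal A}f$ is finite, then*

$$\beta_\lambda(a,b)-f^\star\ \ge\ \frac{\lambda-K}{(\kappa_1-1)K}\,\big(\beta_{\mathcal A}(a,b)-f^\star\big).\tag{5}$$

The proof is in Appendix 6.3.

### 3.2. Thresholds for Sparsity Constraints

Put $\Delta(m)=m-1$ for vector and group sparsity, and $\Delta(m)=m(m+1)/2-1$ for low rank. Let $m_q$ be the largest integer $m\le k+1$ with $\Delta(m)\le q$.

**Proposition 3.** *In each of the five cases of (2), $\kappa_q=\sqrt{m_q}$. Moreover, $f+\lambda h$ is $q$-exact for every $K$-Lipschitz $f$ if and only if $\lambda\ge\sqrt{m_q}\,K$. Explicitly:*

***Vector and Group Sparsity, with or without Nonnegativity:***
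$$m_q=\min\{k+1,\ q+1\}.$$

***Low-Rank Constraint:***
$$m_q=\min\Big\{k+1,\ \Big\lfloor\tfrac12\big(\sqrt{8q+9}-1\big)\Big\rfloor\Big\}.$$

The proof is in Appendix 6.4. Table 1 lists the first values.

| Constraint | $q=0$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ | all $q$ |
|---|---|---|---|---|---|---|---|
| Vector, group | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | $\sqrt5$ | $\sqrt6$ | $\sqrt{k+1}$ |
| Low rank | $1$ | $1$ | $\sqrt2$ | $\sqrt2$ | $\sqrt2$ | $\sqrt3$ | $\sqrt{k+1}$ |

**Table 1.** Least $\lambda/K$ that guarantees $q$-exactness, for $k\ge5$.

For vector and group sparsity, barriers are preserved from $\lambda=\sqrt2K$ onward, independently of $n$ and $k$. Section 4 shows that (5) is attained throughout $K\le\lambda<\sqrt2K$. In all five cases, the inclusions (3) are weak homotopy equivalences once $\lambda\ge\sqrt{k+1}\,K$.

For low rank we have $\kappa_1=1$, and changing the penalty cannot help. Indeed, let $g$ be any continuous function that vanishes on $\mathcal A$ and satisfies $\inf_{\mathcal C}(f+g)=\inf_{\mathcal A}f$ for all $K$-Lipschitz $f$. The choice $f=K\|\cdot-x\|$ gives $g(x)\ge Kd(x)$. Hence $g/K$ is an error bound function, and by Proposition 2(a), $g$ preserves every barrier level of every $K$-Lipschitz objective.

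The bound $\kappa_q\le\sqrt{q+1}$ extends to every union of coordinate subspaces, including tree sparsity and sparsity within groups. To see this, let $\dim Q(x)\le q$. By Carathéodory's theorem, each $p\in Q(x)$ is a convex combination $\sum_{i=0}^qw_ia_i$ of nearest points. Each $x-a_i$ is obtained by zeroing some entries of $x$, so these vectors have nonnegative inner products. Therefore
$$\|x-p\|^2\ge d(x)^2\sum_iw_i^2\ge d(x)^2/(q+1).$$

### 3.3. Related Work

The penalties (2) have been shown to be exact at global minimizers [4], at local minimizers [5, 1], and at directional stationary points [6]. Lämmel and Shikhman [8] developed Morse theory for the sparsity-constrained problem itself and stressed the role of its saddle points. To our knowledge, the parameter needed for a penalty to preserve barriers or higher connectivity has not been determined before.

The closest geometric work is the critical point theory of distance functions, which goes back to Grove and Shiohama [9]. The reciprocal of the ratio in (4) is the generalized gradient norm that Chazal, Cohen-Steiner, and Lieutier use to define the $\mu$-reach [10]. The idea that ties among nearest points contribute to a Morse index appears in [11], and in the connectivity theorem of Herzog and Wilhelm [12].

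When $\lambda>\kappa_NK$ and $\mathcal C=\mathbb R^N$, the function $f+\lambda d$ has no infeasible Clarke critical point, and our sufficiency statement is close to a standard deformation lemma. Proposition 1 also treats smaller $\lambda$, where such points may exist and may be degenerate or nonisolated, and it provides the converse.

Our proof borrows two tools. One is the rectifiability of singular sets of convex functions [13], in a form based on Minty's parametrization [14]. The other is Cellina's approximate selection argument [15]. We prove the versions that we need.

### 3.4. Sparse Linear Regression

The regression formulation in [1] is

$$F_\lambda(x)=\sqrt{\|Bx-y\|^2+\epsilon}+\lambda h(x),\qquad x\in\mathbb R^n,\tag{6}$$

where $B$ is the sensing matrix and $\epsilon\ge0$. The Lipschitz constant $\|B\|_2$ can be pessimistic here, so we define

$$\Lambda_m=\max\big\{\|Bv\|\ \big|\ v\in\{0,\pm1\}^n,\ \|v\|_0\le m\big\}.$$

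For $\epsilon=0$, Amir, Basri, and Nadler [5] showed that all local minimizers are $k$-sparse when $\lambda>\Lambda_1$. The later terms of this sequence control the rest of the landscape.

**Proposition 4.** *(a) If $\lambda\ge\Lambda_{\min\{q,k\}+1}$, then (6) is $q$-exact for every $y$.*

*(b) Suppose that $B$ has unit columns and that $\|Bx\|^2\ge(1-\delta)\|x\|^2$ for all $(k+1)$-sparse $x$. If $1\le\lambda<\sqrt{2(1-\delta)}$, then $\beta_\lambda(a,b)<\beta_{\mathcal A}(a,b)$ for some $y$ and some $a,b\in\mathcal A$.*

The proof is in Appendix 6.5. For unit columns with mutual coherence $\mu$, we have $\Lambda_2=\sqrt{2(1+\mu)}$. The barrier threshold is therefore close to $\sqrt2$ for every such matrix with small $\delta$ and $\mu$.

## 4. A WORKED EXAMPLE

We now show that (5) is sharp. Consider vector sparsity, with or without nonnegativity, and let

$$u=e_1+\dots+e_{k+1},\qquad f(x)=\|x-u\|,\qquad a=u-e_{k+1},\qquad b=u-e_k.$$

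Then $K=f^\star=1$, and $a,b$ are global minimizers on $\mathcal A$. For $n=2$ and squared loss, the constrained problem appears in [8, Example 1].

The points with support exactly $\{1,\dots,k\}$ form a relatively open subset of $\mathcal A$ that contains $a$ but not $b$. Let $x$ be the point at which a feasible path from $a$ to $b$ first leaves this subset. Its support is a proper subset of $\{1,\dots,k\}$, so

$$\|x-u\|_0\le k+1,\qquad\|x-u\|\ge\sqrt2.\tag{7}$$

The two-segment path through $u-e_k-e_{k+1}$ attains this height. Thus $\beta_{\mathcal A}(a,b)=\sqrt2$.

On the two-segment path through $u$, the function $f+\lambda h$ takes the values $s+\lambda(1-s)$ for $s\in[0,1]$. Hence $\beta_\lambda(a,b)\le\lambda$ for $\lambda\ge1$. Proposition 2 supplies the matching lower bound, giving

$$\beta_\lambda(a,b)=\min\{\lambda,\sqrt2\},\qquad\lambda\ge1.$$

As $\lambda\downarrow1$, the local minimizers stay the same while the height $\beta_\lambda-f^\star$ tends to zero. Replacing $e_i$ by the matrix unit in position $(i,1)$ gives the same example for group sparsity.

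## 5. CONCLUSION

We have determined how large a penalty parameter must be to preserve sublevel sets up to any given dimension. Sparsity constraints admit an interval, $K<\lambda<\sqrt2K$, in which an exact penalty can lower barriers. Rank constraints admit none. These results concern the landscape, and we make no claim about the running time of proximal methods, whose steps can cross barriers.

## 6. APPENDIX

### 6.1. A Rounding Lemma

Call $(x,p)$ a *$q$-pair* if $x\in\operatorname{int}\mathcal C$, $\dim Q(x)\le q$, and $p\in Q(x)$. Every $q$-pair satisfies

$$d(x)/\kappa_q\le\|p-x\|\le d(x).\tag{8}$$

Write $p=\sum_iw_ia_i$ as a convex combination of nearest points. For $s\in[0,1]$,

$$d(x+s(p-x))^2\le\sum_iw_i\|x-a_i+s(p-x)\|^2=d(x)^2-s(2-s)\|p-x\|^2.\tag{9}$$

**Lemma 1.** *Suppose that $\kappa_q<\infty$. Let $\psi$ be a Lipschitz error bound function and $\nu$ a seminorm such that*

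$$\psi(x+s(p-x))+s(1-s/2)\,\nu(p-x)\le\psi(x)\tag{10}$$

*for all $q$-pairs and all $s\in[0,1]$. Then, for every $\xi>0$, every $q$-family $\gamma$ has a rounding with*

$$\nu(H_s(z)-\gamma(z))+\psi(H_s(z))\le\psi(\gamma(z))+\xi\quad\text{for all }s,z.\tag{11}$$

*Consequently, $f+\lambda\psi$ is $q$-exact whenever $|f(x)-f(x')|\le\lambda\nu(x-x')$ on $\mathcal C$.*

*Proof.* **Step 1: general position.** Let $\Sigma=\{x\mid\dim Q(x)>q\}$. We show that every $q$-family $g$ can be uniformly approximated by continuous maps into $\operatorname{int}\mathcal C\setminus\Sigma$. Shrinking toward an interior point and subdividing $P$ gives a piecewise affine approximation $\tilde g$ into $\operatorname{int}\mathcal C$. If $q\ge N$, then $\Sigma$ is empty, so assume $q<N$.

If $a,a'$ are nearest points to $x,x'$, adding their optimality inequalities gives $\langle a-a',x-x'\rangle\ge0$. The same inequality follows for $p\in Q(x)$ and $p'\in Q(x')$. Hence

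$$\|x-x'\|\le\|(x+p)-(x'+p')\|,$$

so the map $x+p\mapsto x$ is well defined and 1-Lipschitz on its domain.

For $x\in\Sigma$, the projection of the convex set $x+Q(x)$ onto some $q+1$ coordinates has nonempty interior. Thus $x+Q(x)$ meets an affine subspace obtained by fixing $q+1$ coordinates at rational values. It follows that $\Sigma$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{N-q-1}$.

The difference set $\Sigma-\tilde g(P)$ is therefore covered by countably many Lipschitz images of subsets of $\mathbb R^{N-1}$, and it has measure zero. Translating $\tilde g$ by a small vector outside this set proves the claim.

**Step 2: a continuous direction.** Given a $q$-family $g$ and $\eta>0$, we construct a continuous $\hat p:P\to\mathcal C$ such that each $z\in P$ has a $q$-pair $(x,p)$ with

$$\|x-g(z)\|\le\eta,\qquad\|p-\hat p(z)\|\le\eta.\tag{12}$$

By Step 1, choose $\tilde g:P\to\operatorname{int}\mathcal C\setminus\Sigma$ within $\eta/2$ of $g$. Nearest points are locally bounded, and their limits are nearest points. So each $y\in\tilde g(P)$ has a radius $r_y\in(0,\eta)$ such that $Q(y')$ lies within distance $\eta$ of $Q(y)$ whenever $\|y'-y\|\le r_y$.

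Cover $\tilde g(P)$ by finitely many open balls with centers $y_i\in\tilde g(P)$ and radii $r_{y_i}/2$. Take a subordinate partition of unity $(\phi_i)$ and points $p_i\in Q(y_i)$, and put
$$\hat p(z)=\sum_i\phi_i(\tilde g(z))\,p_i.$$
Given $z$, choose an active index $i$ of largest radius. Every active center lies within $r_{y_i}$ of $y_i$. By convexity, $\hat p(z)$ lies within $\eta$ of $Q(y_i)$, which gives (12) with $x=y_i$.

**Step 3: one move.** Fix $\tau\in(0,1)$ and a common Lipschitz constant $M$ for $\psi$ and $\nu$. Put $c=1-\tau/2$ and $\rho=(1-\tau/\kappa_q^2)^{1/2}<1$. Define

$$\chi=\min\{1,d(g)/\eta\},\qquad g_s=g+s\chi(\hat p-g),\quad 0\le s\le\tau.$$

This homotopy stays in $\mathcal C$ and fixes feasible points. Pointwise on $P$, it satisfies

$$\|g_s-g\|\le d(g)+3\eta,\tag{13}$$
$$c\,\nu(g_s-g)+\psi(g_s)\le\psi(g)+4M\eta,\tag{14}$$
$$d(g_\tau)\le\rho\,d(g)+5\eta.\tag{15}$$

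To verify these, fix $z$, take the pair in (12), and set $s'=s\chi(z)\le\tau$. Inequality (13) follows from (8) and (12). The point $g_s(z)$ is within $\eta$ of $x+s'(p-x)$, and $g_s(z)-g(z)$ is within $2\eta$ of $s'(p-x)$. Since $c\le1-s'/2$, applying (10) at $s'$ gives (14).

If $\chi(z)=1$, then (8) and (9) give $d(g_\tau)\le\rho\,d(x)+\eta\le\rho\,d(g)+2\eta$. Otherwise $d(g)<\eta$, and (13) gives $d(g_\tau)\le5\eta$. This proves (15).

**Step 4: iteration.** Starting from $\gamma$, repeat Steps 2 and 3 with the same $\tau$ and with tolerances $\eta_j=2^{-j}\eta$, $j\ge1$. Let $D_j$ be the largest distance of the family from $\mathcal A$ after move $j$. By (15), $D_j\le\rho D_{j-1}+5\eta_j$, so $\sum_jD_j<\infty$. By (13), the uniform sizes of the moves are summable.

Perform move $j$ during the time interval $[1-2^{1-j},1-2^{-j}]$. The resulting homotopy converges uniformly as $s\to1$, and its limit takes values in $\mathcal A$. It is therefore a rounding. Summing (14) gives

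$$c\,\nu(H_s-\gamma)+\psi(H_s)\le\psi(\gamma)+4M\eta.$$

Since $\psi\ge0$, the left side of (11) is at most $(\psi(\gamma)+4M\eta)/c$. As $\psi\circ\gamma$ is bounded, small enough $\tau$ and $\eta$ give (11).

Finally, under the stated condition on $f$, (11) implies $F_\lambda(H_s)\le F_\lambda(\gamma)+\lambda\xi$. Choosing $\lambda\xi<t-\max F_\lambda\circ\gamma$ proves $q$-exactness. ∎

### 6.2. An Obstruction Lemma

**Lemma 2.** *Let $x_0\in\mathcal C\setminus\mathcal A$ satisfy $\dim Q(x_0)\le q$, and let $L$ be the linear subspace parallel to the affine hull of $Q(x_0)$. Let $\psi$ be an error bound function. Suppose that $x_0+w\in\mathcal C$ and $\psi(x_0+w)=d(x_0+w)$ for all small $w\in L$. If*

$$\lambda\operatorname{dist}(x_0,Q(x_0))<K\,d(x_0),$$

*then $f+\lambda\psi$ fails to be $q$-exact for some convex, coercive, $K$-Lipschitz $f$.*

*Proof.* Put $d_0=d(x_0)$ and $t_0=\lambda d_0$. Choose $p$ in the relative interior of $Q(x_0)$ such that $v=(x_0-p)/d_0$ satisfies $K':=K-\lambda\|v\|>0$. Let $w^\perp$ denote the projection of $w$ onto $L^\perp$, and define

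$$f(x_0+w)=\max\big\{-\lambda\langle v,w\rangle+K'\|w^\perp\|,\ K\|w\|-1\big\}.$$

This function is convex, coercive, and $K$-Lipschitz. Its first term is the active one near $x_0$.

Let $G=f+\lambda d$ on $\mathbb R^N$, so that $G\le F_\lambda$ on $\mathcal C$. Danskin's theorem [16] gives the directional derivative $d'(x_0;w)=\min_{a\in Q(x_0)}\langle x_0-a,w\rangle/d_0$. Since $d$ is Lipschitz, the first-order expansion is uniform in the direction. Thus

$$G(x_0+w)=t_0+K'\|w^\perp\|-\frac{\lambda}{d_0}\max_{a\in Q(x_0)}\langle a-p,w\rangle+o(\|w\|).$$

The maximum vanishes on $L^\perp$. On $L$, it is at least a positive multiple of $\|w\|$, because $p$ is a relative interior point. Hence there is $r\in(0,d_0)$ such that

$$\begin{aligned}F_\lambda(x_0+w)&<t_0&&\text{for }w\in L,\ 0<\|w\|\le r,\\ G(x_0+u)&>t_0&&\text{for }u\in L^\perp,\ 0<\|u\|\le r.\end{aligned}\tag{16}$$

Let $D\subseteq L$ and $T\subseteq L^\perp$ be the closed balls about $0$ of radii $2r$ and $r$, respectively. Boundaries are taken within these subspaces, so a zero-dimensional ball has empty boundary. Choose $t_1>t_0$ with $G>t_1$ on $x_0+\partial T$. Note that $x_0+T$ misses $\mathcal A$.

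Suppose that $F_\lambda$ is $q$-exact. Round the sphere $\{x_0+w\mid w\in L,\ \|w\|=r\}$ inside $\{F_\lambda<t_0\}$, and use this homotopy on the annulus $r\le\|w\|\le2r$. We obtain a $q$-family $\gamma:D\to\mathcal C$ such that

- $\gamma(w)=x_0+w$ for $\|w\|\le r$;
- $F_\lambda(\gamma(w))<t_0$ for $w\ne0$;
- $\gamma(\partial D)\subseteq\mathcal A$.

Let $H$ be a rounding of $\gamma$ inside $\{F_\lambda<t_1\}$, and define

$$\Phi_s:D\times T\to\mathbb R^N,\qquad\Phi_s(w,u)=H_s(w)-x_0-u.$$

There is no zero with $w\in\partial D$, since then $H_s(w)\in\mathcal A$. There is none with $u\in\partial T$, since $G(H_s(w))<t_1<G(x_0+u)$. So the Brouwer degree of $\Phi_s$ at $0$ is independent of $s$.

By (16), the only zero of $\Phi_0$ is $(0,0)$. Near it, $\Phi_0(w,u)=w-u$ is a linear isomorphism, so the degree is $\pm1$. But $\Phi_1$ has no zero, because $H_1(D)\subseteq\mathcal A$. This is a contradiction. ∎

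The argument deforms only a sphere and a ball with fixed boundary. It therefore also shows that some inclusion (3) fails to be $q$-connected.

### 6.3. Proofs of Propositions 1 and 2

For Proposition 1, assume (c). Apply $\sqrt{d^2-t}\le d-t/(2d)$ to (9), and then use (8). This gives (10) with $\psi=d$ and $\nu=\|\cdot\|/\kappa_q$; the case $x\in\mathcal A$ is trivial. Lemma 1 yields (a), and (a) implies (b).

If (c) fails, some $x_0$ in (4) has ratio greater than $\lambda/K$. Lemma 2 with $\psi=d$ then shows that (b) fails. ∎

For Proposition 2(a), a path in $\{F_\lambda<t\}$ also lies in $\{f+\kappa_1Kd<t\}$. Proposition 1 rounds it to a feasible path with the same endpoints on which $f<t$. Hence $\beta_{\mathcal A}\le\beta_\lambda$.

For (b), let $\theta$ be the fraction in (5), so that $\lambda=\theta\kappa_1K+(1-\theta)K$. Since $f+Kd\ge f^\star$ and $\psi\ge d$ on $\mathcal C$,

$$F_\lambda-f^\star\ge\theta\,(f+\kappa_1Kd-f^\star).$$

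Take the maximum along a path and the infimum over paths. Applying (a) to $f+\kappa_1Kd$ gives (5). ∎

### 6.4. Proof of Proposition 3

By a *frame* $(e_1,\dots,e_n)$ we mean:

- for vector sparsity, signed coordinate vectors in distinct coordinates;
- for group sparsity, unit-norm matrices supported on distinct single rows;
- for low rank, matrices $u_iv_i^\top$ with orthonormal $(u_i)$ and orthonormal $(v_i)$.

Frames are orthonormal, and $\sum_ic_ie_i$ has magnitudes $|c_i|$. Every $x$ has a decomposition $x=\sum_i\sigma_ie_i$ in a frame. When $\mathcal C$ is the whole space, the nearest points to $x$ are exactly the truncations $\sum_{i\le k}\sigma_ie_i$ of such decompositions. For low rank, this is the Eckart–Young theorem with its equality case. For vector and group sparsity, the truncations of a nonnegative $x$ are nonnegative, so the description also holds on the orthant.

**The sets $Q(x)$.** Let $x\in\mathcal C\setminus\mathcal A$, and put
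$$\alpha=\sigma_{k+1}>0,\qquad I=\{i\mid\sigma_i=\alpha\},\qquad m=|I|,\qquad r=|\{i\in I\mid i>k\}|\ge1.$$
Then

$$x-Q(x)=\sum_{\sigma_i<\alpha}\sigma_ie_i+\alpha\mathcal W.\tag{17}$$

For vector and group sparsity,
$$\mathcal W=\Big\{\sum_{i\in I}\omega_ie_i\ \Big|\ 0\le\omega_i\le1,\ \sum_{i\in I}\omega_i=r\Big\}.$$
For low rank, let $U_I,V_I$ contain the singular vectors indexed by $I$. Taking the convex hull of the rank-$r$ orthogonal projectors gives
$$\mathcal W=\big\{U_IWV_I^\top\ \big|\ W=W^\top,\ 0\preceq W\preceq \mathrm{Id},\ \operatorname{tr}W=r\big\}.$$

In both cases, $\dim Q(x)=0$ if $r=m$, and $\dim Q(x)=\Delta(m)$ if $r<m$. Since $m-r\le k$ and $\Delta$ is increasing,

$$\dim Q(x)\le q\quad\Longrightarrow\quad m-r+1\le m_q.\tag{18}$$

**The value of $\kappa_q$.** Let $S=\sum_{\sigma_i<\alpha}\sigma_i^2$. The least squared norm in $\mathcal W$ is $r^2/m$, so

$$\frac{d(x)^2}{\operatorname{dist}(x,Q(x))^2}=\frac{S+r\alpha^2}{S+r^2\alpha^2/m}\le\frac mr\le m-r+1.\tag{19}$$

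Together with (18), this gives $\kappa_q^2\le m_q$.

For $\zeta\in[0,1)$, let $x_\zeta$ have $k+1-m_q$ magnitudes equal to $2$, then $m_q$ magnitudes equal to $1$, and all remaining magnitudes equal to $\zeta$. In the nonnegative cases, take each frame element to be positive on its coordinate or row. Then $x_\zeta\in\operatorname{int}\mathcal C$ for $\zeta>0$. Here $r=1$ and $\dim Q(x_\zeta)=\Delta(m_q)\le q$. The ratio in (19) tends to $m_q$ as $\zeta\downarrow0$. Hence $\kappa_q=\sqrt{m_q}$.

**Necessity for $h$.** At the point $x_0$ given by $\zeta=0$, the ratio in (19) equals $m_q$. Let $L$ be as in Lemma 2. By (17), for small $w\in L$ the point $x_0+w$ lies in $\mathcal C$ and has at most $k+1$ nonzero magnitudes. Thus $h(x_0+w)=d(x_0+w)$. Lemma 2 now applies whenever $\lambda<\sqrt{m_q}\,K$.

**Sufficiency for $h$.** We prove (10) for $\psi=h$ and any seminorm satisfying

$$\nu\Big(\sum_{i\in J}e_i\Big)\le1\quad\text{for every frame and every }J\text{ with }|J|\le m_q.\tag{20}$$

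Let $(x,p)$ be a $q$-pair with $x\notin\mathcal A$. In the low-rank case, diagonalize $W$ by rotating $U_I$ and $V_I$ together, which preserves the decomposition of $x$. After reordering within $I$, (17) gives

$$x-p=\sum_ic_ie_i,\qquad0\le c_i\le\sigma_i,$$

where $c_i=0$ if $\sigma_i>\alpha$, and $(c_i)_{i\in I}$ is nondecreasing.

By (18), at most $m_q$ of $c_1,\dots,c_{k+1}$ are nonzero, and $c_{k+1}$ is the largest of them. Convexity and (20) give $\nu(\sum_{i\le k+1}c_ie_i)\le c_{k+1}$. Since also $\nu(e_i)\le1$, we get $\nu(x-p)\le\sum_{i>k}c_i$.

The function $h$ sums the $n-k$ smallest magnitudes, so

$$h(x+s(p-x))\le\sum_{i>k}(\sigma_i-sc_i)\le h(x)-s\,\nu(p-x).$$

This implies (10). The seminorm $\nu=\|\cdot\|/\sqrt{m_q}$ satisfies (20), and $h$ is Lipschitz. Lemma 1 therefore gives $q$-exactness for $\lambda\ge\sqrt{m_q}\,K$. ∎

### 6.5. Proof of Proposition 4

For (a), the seminorm $\nu(x)=\|Bx\|/\lambda$ satisfies (20), and hence (10). The loss in (6) obeys $|f(x)-f(x')|\le\|B(x-x')\|$, so Lemma 1 applies.

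For (b), take $u,a,b$ from Section 4 and set $y=RBu$ with $R>0$. By (7), $\beta_{\mathcal A}(Ra,Rb)\ge R\sqrt{2(1-\delta)}$. The two-segment path through $Ru$ gives $\beta_\lambda(Ra,Rb)\le R\lambda+\sqrt\epsilon$. The second bound is smaller than the first when $R$ is large. ∎
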